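# Forget-Only Unlearning of Covariance-Based PCA Needs Exponentially More Memorization than Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A forget-only unlearner must imitate retraining from the trained object $M$ and the forget set alone. Radić et al. (2026) lower-bound its memorization $I(M;S)$ by the information needed to recover the retraining targets. In their examples, the bounds grow at most linearly in the deletion budget $m$. We show that the true cost can be exponentially larger than the cost of recovery. We study the top principal component in $\mathbb R^d$, on datasets that keep a constant eigengap under any $m$ deletions. We assume that the law of the output released after retraining depends on the retained data only through its covariance matrix. For fixed accuracy and Rényi parameters, and $m$ between a large constant and $\log_2 d$, the worst-case memorization is $d\cdot2^{\Theta(m)}$. Once $m=\omega(\log d)$, it is $d^{2-o(1)}$. Recovering each target to the same accuracy costs only $d\cdot\mathrm{poly}(m)$. The lower bound holds for every fixed $\varepsilon<\infty$, and the upper bound is attained with $\varepsilon=0$.

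## 1. Introduction

Certified unlearning requires that deleting a set $U$ from a trained model give nearly the same output distribution as retraining on $S\setminus U$ (Ginart et al., 2019; Sekhari et al., 2021). In the *forget-only* setting the retained data is unavailable, so whatever a later deletion needs must already be in the trained object $M$. Radić et al. (2026) turn this observation into lower bounds on $I(M;S)$. They show that an unlearner lets one recover each retraining target, and then add up the new information in successive targets. For PCA restricted to coordinate directions, this gives a bound of order $m\log(d/n)$.

For continuous models, recovery is guaranteed only up to the noise that the certificate adds. Any detail of the target below that noise level goes uncounted. This leads to our first question: *Is the information needed to recover the targets also enough to unlearn?*

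We show that it is not, for ordinary PCA with a constant eigengap. Suppose the retrained eigenvector has a component of size $w$ along a direction $\phi$, with $w$ far below the permitted error. An accurate answer may ignore $\phi$. However, an output computed from the retained covariance matrix cannot reliably remove that component, and the certificate passes the resulting correlation on to the unlearner. Producing this correlation costs about $dw^2$ nats. We construct a dataset where $m$ deletions can select any one of $N$ such directions, with $Nw^2$ exponential in $m$.

The second question is how far such a bound can go: *What is the worst-case memorization needed for $m$ deletions?* We answer it up to the base of the exponential.

**Theorem 1.1** (Informal)**.** *Fix Rényi parameters $\alpha>1$ and $\varepsilon\ge0$, and an error $0<\delta\le1/2$. Consider the top principal component on $m$-stable datasets (Definition 2.1), and schemes whose output law after retraining depends only on the retained covariance. The worst-case memorization needed for forget-only unlearning is*

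$$d\cdot 2^{\Theta(m)}\quad\text{if } m_0\le m\le\log_2 d,\qquad\qquad d^{2-o(1)}\quad\text{if } m=\omega(\log d),$$

*where $m_0$ depends only on $\alpha,\varepsilon,\delta$. Recovering each target to error $\delta$ needs at most $d\cdot(m+1)^{O(\log(1/\delta))}$ nats.*

Thus the cost changes regime at about $\log d$ deletions. Well below that budget, information comparable to one eigenvector suffices, up to a factor $d^{o(1)}$. Well above it, the learner needs nearly as much information as a noisy copy of the whole covariance matrix. An argument that uses only constant-accuracy recovery cannot detect this change.

## 2. Preliminaries

A dataset is a tuple $S=(x_1,\dots,x_n)$ of points in $\mathbb R^d$. A request $U$ lists the deleted points together with their indices. Indices are a notational convenience, which Remark C.2 removes. Logarithms are natural unless a base is shown.

For a dataset $D$, write $\Sigma(D)=\sum_{x\in D}xx^\top$ for its uncentered covariance, with eigenvalues $\lambda_1(D)\ge\lambda_2(D)\ge\cdots$. Let $v(D)$ be a top unit eigenvector, with ties broken as a function of $\Sigma(D)$. The retraining target is $W(D)=v(D)v(D)^\top$. For unit vectors, $\mathrm{dist}(y,v)=\|y-\langle y,v\rangle v\|$ is the sine of their angle.

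**Definition 2.1.** A dataset $S$ is *$m$-stable* if $\lambda_1(S)\le1$, $\lambda_2(S)\le1/4$, and $\lambda_1(S\setminus U)\ge1/2$ whenever $|U|\le m$.

Each retained set then has $\lambda_2\le\lambda_1/2$, so the targets are well conditioned.

A *scheme* is a pair of randomized maps $(\mathcal A,\bar{\mathcal A})$. The trained object $M=\mathcal A(S)$ may contain arbitrary state, all of which counts toward $I(M;S)$. The unlearner returns a unit vector $T=\bar{\mathcal A}(M,U)$. Let $Q_D$ be the law of the empty-request output $\bar{\mathcal A}(\mathcal A(D),\emptyset)$.

**Rényi unlearning.** Let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int(dP/dQ)^\alpha dQ$, which is infinite unless $P\ll Q$. Let $d_\alpha(P,Q)=\max\{D_\alpha(P\|Q),D_\alpha(Q\|P)\}$. We use the guarantee of Radić et al. (2026), required only on stable datasets.

**Definition 2.2.** A scheme is *$(\alpha,\varepsilon)$-RU with $\delta$-utility* if, for every $m$-stable $S$ and every request with $|U|\le m$,

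$$d_\alpha\big(\mathcal L(T),Q_{S\setminus U}\big)\le\varepsilon\qquad\text{and}\qquad Q_{S\setminus U}\{y:\mathrm{dist}(y,v(S\setminus U))\le\delta\}\ge\tfrac12 .$$

It is *$\delta$-recovering* if, for the same $S$ and $U$, $\mathbb P(\mathrm{dist}(T,v(S\setminus U))\le\delta)\ge1/2$. The law of $T$ includes the randomness of both maps.

**Definition 2.3.** A scheme is *covariance-based* if $Q_D$ depends on $D$ only through $\Sigma(D)$.

This restricts the reference distribution, and leaves the contents of $M$ free. It includes the setting of Radić et al., where the empty-request output depends only on the bare target. It also allows noise calibrated to the retained spectrum, covariance perturbation (Dwork et al., 2014), and the noisy power method with Gaussian noise (Hardt & Price, 2014).

Define

$$\mathsf{Mem}(d,m)=\sup_{P_S}\ \inf_{(\mathcal A,\bar{\mathcal A})} I(M;S).$$

Here $P_S$ ranges over distributions on $m$-stable datasets of a common size, and the infimum is over covariance-based $(\alpha,\varepsilon)$-RU schemes with $\delta$-utility. Define $\mathsf{Rec}(d,m)$ in the same way, with the infimum over all $\delta$-recovering schemes. Throughout, $0<\delta\le1/2$ and

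$$p:=e^{-\varepsilon}\,4^{-\alpha/(\alpha-1)} .$$

## 3. A Memorization Bound without Recovery

This section gives a bound that counts components of the target smaller than $\delta$. It applies when each request tilts the target toward its own hidden direction, and the deleted points contain none of those directions.

**Definition 3.1.** For $w>0$, an *$(N,w)$-probe example* consists of an $m$-stable dataset $S^\circ$, a subspace $E$, orthonormal vectors $\phi_1,\dots,\phi_N\in E^\perp$, and requests $U_1,\dots,U_N$ of size at most $m$, such that:

1. $\dim E+N\le d/2$;
2. every point of every $U_i$ lies in $E$;
3. $v(S^\circ\setminus U_i)\in E+w\phi_i$ for each $i$, for a suitable choice of sign.

**Theorem 3.2.** *Fix an $(N,w)$-probe example, and let $S=OS^\circ$ for a Haar-random orthogonal matrix $O$. Every covariance-based $(\alpha,\varepsilon)$-RU scheme with $\delta$-utility satisfies*

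$$I(M;S)\ \ge\ N\left(\frac{p\,d}{64}\min\Big\{1,\frac{w^2}{\delta^2}\Big\}-2\log2\right).$$

*If $\delta\le w/4$, the same bound with $p$ replaced by $1/2$ holds for every $\delta$-recovering scheme.*

The full proof is in Section B.

*Proof sketch.* Reflect the retained data through its top eigenvector $v$, using $J=2vv^\top-I$. This preserves the covariance, and hence the reference law. Since $\phi_i+J\phi_i=2wv$, an output close to $v$ correlates with $\phi_i$ or with $J\phi_i$. The two configurations are equally likely, so the reference output correlates with the true hidden direction with probability at least $1/4$. The unlearner then does so with probability at least $p$. Without information about that direction, the event has exponentially small probability. The chain rule adds the costs over $i$. □

The condition $\delta\le w/4$ appears only for recovery. For unlearning, a faint direction still costs in proportion to $w^2$, so the relevant quantity is $Nw^2$.

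## 4. Memorization for Principal Component Analysis

We first make $Nw^2$ exponentially large. We then show that exponential growth is the worst possible, and compare with recovery. Section C contains the full proofs.

**Theorem 4.1** (Lower bound)**.** *Let $b\ge4$ be a power of two and $\ell\ge1$ an integer, with $\ell b/2\le m$ and $6(b-1)^\ell\le d$. There is a distribution on $m$-stable datasets of size $n\le d/2+3m$ under which every covariance-based $(\alpha,\varepsilon)$-RU scheme with $\delta$-utility satisfies*

$$I(M;S)\ \ge\ 2^{-16}p\,d\,\min\left\{d,\ \frac1{\delta^2}\Big(\frac{b-1}{256}\Big)^{\ell}\right\}-d .$$

*Proof sketch.* Assign orthonormal directions to the nodes of a $(b-1)$-ary tree of depth $\ell$. At each internal node, include a Hadamard basis for the span of that node and its children. These $b$ points create no covariance between parent and child. Deleting a suitable half of them couples the parent to exactly one chosen child. So $\ell b/2$ deletions open a path from a spike at the root to any chosen leaf. Each level multiplies the number of leaves by $b-1$ and costs a factor of at most $256$ in the squared eigenvector coordinate. Using many trees gives the dependence on $\delta$. □

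**Theorem 4.2** (Upper bound)**.** *There is a universal constant $C$ such that, for all $d\ge2$, $m\ge1$ and $\delta$, there are two covariance-based schemes with $\varepsilon=0$ and $\delta$-utility that satisfy, respectively,*

$$I(M;S)\le\frac{C^md}{\delta^2}\qquad\text{and}\qquad I(M;S)\le\frac{d^2}2\log\Big(1+\frac{1024}{\delta^2}\Big)$$

*for every distribution on $m$-stable datasets of a common size. In the first scheme, $Q_D$ depends only on the target $W(D)$.*

*Proof sketch.* Write $W(S\setminus U)=\sum_{V\subseteq U}\widehat W(V)$, where

$$\widehat W(V)=\sum_{U\subseteq V}(-1)^{|V\setminus U|}\,W(S\setminus U).\tag{1}$$

The first scheme stores each coefficient with $|V|\le m$, plus Gaussian noise. The unlearner sums the relevant entries and adds noise until the variance reaches a fixed level. There are about $n^m$ entries, but their information cost is controlled by their total squared norm. We bound this by $2^{O(m)}$, independently of $n$ and $d$, by extending the projector to complex data weights. The second scheme stores a noisy covariance matrix. □

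**Corollary 4.3.** *For $2\le m\le50\log_2(d/18)$,*

$$2^{-24}p\,d\,\min\{d,\ 2^{m/512}/\delta^2\}-d\ \le\ \mathsf{Mem}(d,m)\ \le\ C^md/\delta^2 .$$

*For fixed $\alpha,\varepsilon,\delta$ and $d\to\infty$, we have $\mathsf{Mem}(d,m)\le d^{1+o(1)}$ if $m=o(\log d)$, and $\mathsf{Mem}(d,m)=d^{2-o(1)}$ if $m=\omega(\log d)$.*

**The cost of recovery.** At fixed accuracy, recovery is polynomial in $m$. For small $\delta$, the degree of the polynomial is $\Theta(\log(1/\delta))$.

**Proposition 4.4.** *With $L=\lceil\log_2(4/\delta)\rceil$,*

$$\mathsf{Rec}(d,m)\le5d\,\big(64(m+1)\big)^L,$$

*and this is attained with failure probability at most $e^{-2d}$ per request. Conversely, suppose $\ell=\lfloor(\log_2(1/\delta)-7)/4\rfloor\ge1$, $m\ge2\ell$, and $d\ge\max\{512,\,6(2m/\ell)^\ell\}$. Then*

$$\mathsf{Rec}(d,m)\ge\frac d{256}\Big(\frac m{2\ell}\Big)^\ell .$$

For example, fix $\alpha,\varepsilon,\delta$ and take $m=\lceil\log^2d\rceil$. Recovery costs $d\cdot\mathrm{polylog}(d)$ nats, while covariance-based unlearning costs $d^{2-o(1)}$.

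The proposition also limits a method of proof. Suppose an argument uses the certificate only to conclude that targets are recovered within a fixed $\delta$, with a failure bound no smaller than $e^{-2d}$. That argument applies equally to the recovering scheme above. On stable data it therefore cannot prove more than $d\cdot\mathrm{poly}(m)$, whatever distribution, requests and ordering it uses.

## 5. Related Work and Discussion

The closest work is Radić et al. (2026). We use their unlearning guarantee, their measure of memorization, and their combination of event transfer with the chain rule. Their bounds pass through a recovery error for the target (Lemmas 4.2 and G.2 of the workshop version). Theorem 3.2 replaces that step with a correlation event.

Other memory lower bounds also decode a secret from the unlearner's answers. Ghazi et al. (2023) study space-efficient unlearning for concept classes. Cherapanamjeri et al. (2025) prove an $\Omega(d^{k-1})$ bound for testing realizability of halfspaces under $k$ deletions, so superlinear growth in the budget was already known for that discrete task. Jayraj et al. (2026) show that one more permitted deletion can sharply increase the required state when training follows a curation rule. Our targets are well conditioned and cheap to approximate, and the exponential cost comes from the certificate.

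Gunn (2026) predicts the effect of deletions by sketching Taylor coefficients in the data weights, using complex directions and a stability assumption on those coefficients. Our recovering scheme applies his truncated expansion to the power method, with Gaussian noise in place of random projections. Theorem 4.2 needs a bound on the full expansion (1), which we derive from the eigengap. Multilinear expansions in deletion indicators also appear in Jayraj et al. (2026).

Several ingredients have precedents outside unlearning. Testing an output's correlation with a hidden vector is the basis of tracing attacks (Dwork et al., 2015). Using failures to select a leaf of a tree appears in fault-tolerant reachability (Baswana et al., 2016). The noisy covariance scheme uses the mechanism of Dwork et al. (2014).

Our lower bound concerns worst-case data, and we have not optimized its constants. It also bounds the length of a finite trained object, whereas our upper bounds concern mutual information only. We do not know whether polynomial memorization is possible when the reference output may inspect individual retained points. The proof shows what such a scheme must do: its reference law must change under a reflection that preserves both the covariance matrix and all inner products between points.

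## Impact Statement

This work is theoretical. It shows that certifying deletions can require keeping much more information about the training data than accurate prediction requires, which matters when that state must itself be protected.

## A. Additional Technical Details

We use the following standard facts.

**(F1) Event transfer** (Mironov, 2017). If $D_\alpha(Q\|P)\le\varepsilon$, then $P(G)\ge e^{-\varepsilon}Q(G)^{\alpha/(\alpha-1)}$ for every event $G$.

**(F2) Binary data processing.** For every event $G$, $D_{\mathrm{KL}}(P\|Q)\ge P(G)\log(1/Q(G))-\log2$.

**(F3) Spherical caps** (Ball, 1997). If $\phi$ is uniform on the unit sphere of $\mathbb R^k$, $\|y\|\le1$ and $t>0$, then $\mathbb P(|\langle y,\phi\rangle|\ge t)\le2e^{-kt^2/2}$.

**(F4) Gaussian channel.** If $h(S)\in\mathbb R^k$ and $Z\sim\mathcal N(0,I_k)$ is independent of $S$, then

$$I(S;h(S)+sZ)\le\frac k2\log\Big(1+\frac{\mathbb E\|h(S)\|^2}{ks^2}\Big)\le\frac{\mathbb E\|h(S)\|^2}{2s^2}.$$

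**(F5) Gaussian norms** (Davidson & Szarek, 2001). A $d\times d$ matrix of independent standard Gaussians has operator norm above $4\sqrt d$ with probability at most $e^{-2d}$. A standard Gaussian vector in $\mathbb R^d$ has norm above $3\sqrt d$ with probability at most $e^{-2d}$.

**(F6) Eigenvector perturbation** (Yu et al., 2015). Let $v,v'$ be top unit eigenvectors of symmetric matrices $A,A'$. Then $\mathrm{dist}(v',v)\le2\|A'-A\|/(\lambda_1(A)-\lambda_2(A))$.

## B. Deferred Proofs from Section 3

*Proof of Theorem 3.2.* Rotations preserve $m$-stability. Let $\Pi$ be the orthogonal projection onto $E^\perp$, and let $T_i=\bar{\mathcal A}(M,OU_i)$. Define the set of unit vectors

$$\mathcal G_i(O)=\big\{y:\ |\langle y,O\phi_i\rangle|\ge w/2,\ \ \|\Pi O^\top y\|\le w+\delta\big\}.$$

**Step 1: the reference output.** Fix $i$, and put $D=S^\circ\setminus U_i$, $v=v(D)$ and $J=2vv^\top-I$. The matrix $J$ is orthogonal, fixes $v$, and commutes with $\Sigma(D)$. Hence $\Sigma(OJD)=\Sigma(OD)$, and therefore $Q_{OJD}=Q_{OD}$. This is the only use of Definition 2.3.

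Suppose $\mathrm{dist}(y,Ov)\le\delta$. Write $y=a\,Ov+e$, where $a=\langle y,Ov\rangle$, $\|e\|\le\delta$ and $|a|\ge\sqrt3/2$. Since $\|\Pi v\|=w$ and $Jv=v$, both $\|\Pi O^\top y\|$ and $\|\Pi(OJ)^\top y\|$ are at most $w+\delta$. Since $\phi_i+J\phi_i=2wv$,

$$\langle y,O\phi_i\rangle+\langle y,OJ\phi_i\rangle=2wa .$$

One of the two terms has absolute value at least $w/2$, so $y\in\mathcal G_i(O)\cup\mathcal G_i(OJ)$. By $\delta$-utility,

$$Q_{OD}(\mathcal G_i(O))+Q_{OJD}(\mathcal G_i(OJ))\ge\tfrac12 .$$

The matrix $OJ$ is also Haar distributed. The two terms thus have the same expectation, and $\mathbb E\,Q_{OD}(\mathcal G_i(O))\ge1/4$.

**Step 2: the unlearner.** Apply (F1) for each fixed $O$, and then Jensen's inequality:

$$\mathbb P(T_i\in\mathcal G_i(O))\ge e^{-\varepsilon}\,\mathbb E\big[Q_{OD}(\mathcal G_i(O))^{\alpha/(\alpha-1)}\big]\ge p.\tag{2}$$

**Step 3: the cost of one direction.** Let $\mathcal H_i=(O|_E,O\phi_1,\dots,O\phi_{i-1})$. Given $\mathcal H_i$, the vector $O\phi_i$ is uniform on the unit sphere of a subspace of $(OE)^\perp$ of dimension at least $d/2$. The quantity $\|\Pi O^\top y\|$ is the Euclidean distance from $y$ to $OE$. So the event in (2) is determined by $(T_i,O\phi_i,\mathcal H_i)$.

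Consider the law under which $T_i$ and $O\phi_i$ keep their conditional marginals given $\mathcal H_i$, but are conditionally independent. Put $t=w/(2(w+\delta))$. By (F3), the event has probability at most $2e^{-dt^2/4}$ under this law. Conditional mutual information is the KL divergence from the true law to this one. Hence (F2) and (2) give

$$I(T_i;O\phi_i\mid\mathcal H_i)\ge\frac{p\,d\,t^2}4-2\log2\ge\frac{p\,d}{64}\min\Big\{1,\frac{w^2}{\delta^2}\Big\}-2\log2 .$$

**Step 4: summation.** The request $OU_i$ is determined by $\mathcal H_i$, because its indices are fixed and the points of $U_i$ lie in $E$. Thus $T_i$ is generated from $(M,\mathcal H_i)$ and independent randomness. Using the Markov chain $O\to S\to M$, the chain rule and data processing,

$$I(M;S)\ge I(M;O)\ge\sum_{i=1}^NI(M;O\phi_i\mid\mathcal H_i)\ge\sum_{i=1}^NI(T_i;O\phi_i\mid\mathcal H_i).$$

This proves the first claim.

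For a $\delta$-recovering scheme, $T_i$ itself has the form $a\,Ov+e$ from Step 1 with probability at least $1/2$. If $\delta\le w/4$, then $|\langle T_i,O\phi_i\rangle|\ge\frac{\sqrt3}2w-\frac w4\ge\frac w2$ on that event. So (2) holds with $1/2$ in place of $p$, and Steps 3 and 4 are unchanged. □

## C. Deferred Proofs from Section 4

### The lower bound

**Lemma C.1.** *Let $b\ge4$ be a power of two, and let $\ell,K\ge1$ be integers with $\ell b/2\le m$ and $N:=K(b-1)^\ell\le d/6$. There is an $(N,w)$-probe example with $n\le d/2+3m$ and $w\ge16^{-(\ell+1)}/(2\sqrt K)$.*

*Proof.* **Construction.** Write $b=2^k$. Take $K$ complete $(b-1)$-ary trees of depth $\ell$. They have $N$ leaves and at most $N/(b-2)$ internal nodes. Denote the children of an internal node $a$ by $aj$, for nonzero $j\in\mathbb F_2^k$, and set $a0:=a$.

Choose orthonormal vectors $\theta_a$, one per node, and $\phi_z$, one per leaf. Let $E=\mathrm{span}\{\theta_a\}$. Then $\dim E+N\le5N/2\le d/2$. Put $u=K^{-1/2}\sum_{a\text{ root}}\theta_a$. The dataset consists of:

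- for each internal node $a$, the $b$ points $x_{a,r}=b^{-1/2}\sum_{j\in\mathbb F_2^k}(-1)^{r\cdot j}\theta_{aj}$, for $r\in\mathbb F_2^k$;
- for each leaf $z$, the point $(\theta_z+\phi_z)/\sqrt2$;
- $3m$ copies of $\sqrt{2/m}\,u$.

There are at most $3N+3m\le d/2+3m$ points. The dataset $S^\circ$ is obtained by dividing every point by $\sqrt8$. We calculate before this rescaling.

**Stability.** The points attached to one node are orthonormal, so their covariance is an orthogonal projection. Distinct nodes whose depths have the same parity use disjoint sets of basis vectors. The covariance $B$ of the first two kinds of points is therefore a sum of two projections, and $0\preceq B\preceq2I$.

The full covariance is $B+6uu^\top$, so $\lambda_1\le8$ and $\lambda_2\le2$. After any $m$ deletions, at least $2m$ copies of $\sqrt{2/m}\,u$ remain, so $\lambda_1\ge4$. Dividing by $8$ gives $m$-stability.

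**Requests.** Fix a leaf $z$. Let $a_0,\dots,a_\ell=z$ be the path from its root, with $a_{h+1}=a_hj_h$. Define

$$U_z=\{x_{a_h,r}:\ 0\le h<\ell,\ r\cdot j_h=1\}.$$

This request has $\ell b/2\le m$ points, all in $E$.

For $j\ne0$, the sum $\sum_{r:\,r\cdot j=0}(-1)^{r\cdot j'}$ equals $b/2$ if $j'\in\{0,j\}$, and is zero otherwise. Hence

$$\sum_{r:\,r\cdot j=0}x_{a,r}x_{a,r}^\top=\frac12\sum_{j'\in\mathbb F_2^k}\big(\theta_{aj'}+\theta_{a(j'+j)}\big)\theta_{aj'}^\top .\tag{3}$$

This matrix sends both $\theta_a$ and $\theta_{aj}$ to $(\theta_a+\theta_{aj})/2$.

**The retrained eigenvector.** Let $\Sigma'=B'+6uu^\top$ be the retained covariance, where $0\preceq B'\preceq2I$. Put $e_h=\theta_{a_h}$ for $0\le h\le\ell$, and $e_{\ell+1}=\phi_z$. Let $\mathcal V$ be spanned by these vectors and by the $\theta_a$ of the other roots.

By (3) and the form of the leaf point, $B'$ acts on the path vectors as

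$$\tfrac12\sum_{h=0}^{\ell}(e_h+e_{h+1})(e_h+e_{h+1})^\top .$$

It fixes $\theta_a$ for every other root $a$, since the points at that root are intact. Also $u\in\mathcal V$. Thus $\mathcal V$ is invariant under $\Sigma'$, and $\Sigma'|_{\mathcal V}$ has nonnegative entries in this basis.

The top eigenvalue $\lambda$ of $\Sigma'$ is simple and lies in $[6,8]$. On $\mathcal V^\perp$ we have $\Sigma'\preceq2I$, so the top eigenvector $v$ lies in $\mathcal V$. We may take its coordinates nonnegative, since replacing them by their absolute values does not decrease the quadratic form. In particular, $v\in E+w\phi_z$ with $w=\langle v,e_{\ell+1}\rangle$. The matrix of $\Sigma'|_{\mathcal V}$ is the same for all leaves, so $w$ does not depend on $z$.

From $6\le\lambda\le2+6\langle u,v\rangle^2$ we get $\langle u,v\rangle\ge\sqrt{2/3}$. All terms in the eigenvector equation are nonnegative, so

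$$\lambda\langle v,e_0\rangle\ge\frac{6\langle u,v\rangle}{\sqrt K},\qquad\lambda\langle v,e_{h+1}\rangle\ge\tfrac12\langle v,e_h\rangle\quad(0\le h\le\ell).$$

Since $\lambda\le8$, the first inequality gives $\langle v,e_0\rangle\ge1/(2\sqrt K)$. Each of the next $\ell+1$ steps loses a factor of at most $16$. □

*Proof of Theorem 4.1.* Apply Lemma C.1 with $K=\lfloor d/(6(b-1)^\ell)\rfloor\ge1$. Then $d/12\le N\le d/6$ and $Nw^2\ge2^{-10}((b-1)/256)^\ell$. Theorem 3.2 gives

$$I(M;S)\ge\frac{p\,d}{64}\min\{N,\ Nw^2/\delta^2\}-2N\log2 ,$$

which implies the stated bound. □

### The upper bound

*Proof of Theorem 4.2.* The main step is to prove that, for a universal $\kappa\ge1$ and every $m$-stable $S$,

$$\sum_{|V|\le m}\|\widehat W(V)\|_F^2\le288\,(8\kappa)^m.\tag{4}$$

We identify subsets of $S$ with subsets of $[n]$. Call $R\subseteq[n]$ *good* if $\lambda_1(S\setminus R)\ge3/8$.

**Step 1: complex weights on a good set.** Let $\Omega\subset\mathbb C$ be the open $1/32$-neighborhood of $[0,1]$. For good $R$ and $t\in\Omega^R$, put

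$$\Sigma_t=\Sigma(S)-\sum_{i\in R}t_ix_ix_i^\top .$$

If $t\in[0,1]^R$, then $\Sigma(S\setminus R)\preceq\Sigma_t\preceq\Sigma(S)$. One eigenvalue therefore lies in $[3/8,1]$, and the others lie in $[0,1/4]$. The circle $\mathcal C$ with center $11/16$ and radius $3/8$ encloses only the top eigenvalue, and stays at distance at least $1/16$ from the spectrum.

A general $t\in\Omega^R$ differs from a point of $[0,1]^R$ by some $\eta$ with $\|\eta\|_\infty<1/32$. If $X$ has columns $x_i$ for $i\in R$, the matrix changes by $X\,\mathrm{diag}(\eta)X^\top$, of norm at most $1/32$. Hence $\|(\zeta I-\Sigma_t)^{-1}\|\le32$ for all $\zeta\in\mathcal C$. The spectral projector

$$F(t)=\frac1{2\pi\mathrm i}\oint_{\mathcal C}(\zeta I-\Sigma_t)^{-1}\,d\zeta$$

is thus holomorphic on $\Omega^R$, with operator norm at most $12$. Its rank equals its trace, which is continuous, so the rank is $1$ throughout. Therefore $\|F(t)\|_F\le12$. Moreover, $F(\mathbf 1_U)=W(S\setminus U)$ for $U\subseteq R$.

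**Step 2: coefficients on a good set.** Let $\psi$ be a conformal map from the unit disc onto $\Omega$ with $\psi(0)=0$. Put $\xi_0=\psi^{-1}(1)$ and $\kappa=\max\{1,|\xi_0|^2/(1-|\xi_0|^2)\}$. On the unit polydisc, expand

$$F\big((\psi(\xi_i))_{i\in R}\big)=\sum_{\nu\in\mathbb Z_{\ge0}^R}c_\nu\xi^\nu .$$

Parseval's identity on tori with radius tending to $1$ gives $\sum_\nu\|c_\nu\|_F^2\le144$. Evaluating at $\xi_0\mathbf 1_U$ and substituting in (1) gives, for $V\subseteq R$,

$$\widehat W(V)=\sum_{\mathrm{supp}\,\nu=V}c_\nu\,\xi_0^{|\nu|}.$$

By Cauchy–Schwarz, $\|\widehat W(V)\|_F^2\le\kappa^{|V|}\sum_{\mathrm{supp}\,\nu=V}\|c_\nu\|_F^2$. Summing over $V$,

$$\sum_{V\subseteq R,\ |V|\le m}\|\widehat W(V)\|_F^2\le144\,\kappa^m\qquad\text{for every good }R.\tag{5}$$

**Step 3: covering by good sets.** Put each index in $R$ independently with probability $1/8$. Fix $V$ with $|V|\le m$, and let $\lambda=\lambda_1(S\setminus V)\ge1/2$ and $v=v(S\setminus V)$.

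Given $V\subseteq R$, the sum $\sum_{i\in R\setminus V}\langle x_i,v\rangle^2$ has mean $\lambda/8$. By Markov's inequality, it is at most $\lambda/4$ with probability at least $1/2$. In that case $\lambda_1(S\setminus R)\ge3\lambda/4\ge3/8$. Hence

$$\mathbb P(V\subseteq R,\ R\text{ good})\ge8^{-m}/2 .$$

Multiply (5) by the indicator that $R$ is good and take expectations. This proves (4).

**Step 4: the first scheme.** Let $\sigma=\delta/(8\sqrt d)$ and $s^2=2^{-m}\sigma^2$. Below, $Z$ and the $Z_V$ are independent $d\times d$ standard Gaussian matrices. The learner stores

$$M=(M_V)_{|V|\le m},\qquad M_V=\widehat W(V)+sZ_V .$$

On request $U$, the unlearner forms

$$A=\sum_{V\subseteq U}M_V+\sqrt{\sigma^2-2^{|U|}s^2}\;Z$$

and returns a top unit eigenvector of $(A+A^\top)/2$.

The matrix $A$ has the law of $W(S\setminus U)+\sigma Z$. Training on $S\setminus U$ and making the empty request gives the same law. So $\varepsilon=0$, and $Q_D$ depends only on $W(D)$. The projector has eigengap $1$, so by (F5) and (F6) the error is at most $8\sigma\sqrt d=\delta$ with probability at least $1-e^{-2d}$. Finally, (F4) and (4) give

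$$I(M;S)\le\frac{288(8\kappa)^m}{2s^2}=9216\,(16\kappa)^m\frac d{\delta^2}.$$

**Step 5: the second scheme.** Let $\sigma=\delta/(32\sqrt d)$ and store $M=\Sigma(S)+\sigma Z$. On request $U$, return a top unit eigenvector of the symmetric part of $M-\Sigma(U)$. This scheme is covariance-based and has $\varepsilon=0$. The retained eigengap is at least $1/4$, so (F5) and (F6) give $\delta$-utility. Since $\|\Sigma(S)\|_F^2\le d$, the information bound follows from (F4) with $k=d^2$. □

**Remark C.2** (Requests without indices)**.** The lower bounds continue to hold if requests are only multisets of points. For the upper bounds, fix a sequence of grids on $\mathbb R^d$ with mesh tending to zero. The learner records the first grid that separates the distinct points of $S$. For a given $P_S$, choose the grids so that the $j$-th fails with probability at most $16^{-j}$. This record then has entropy at most one nat.

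Name each point by its cell and a copy number, and read a request for $j$ copies of a point as its first $j$ names. Index the stored table by these names, using zero for any coefficient that involves an absent name. The table is now countable, but its KL divergence from pure noise is the same finite sum. So $\mathsf{Mem}$ and $\mathsf{Rec}$ obey the same upper bounds up to one nat.

*Proof of Corollary 4.3.* For $2\le m<512$, apply Theorem 4.1 with $(b,\ell)=(4,1)$. For $m\ge512$, take $b=1024$ and $\ell=\lfloor m/512\rfloor$, so that $(b-1)^\ell\le2^{m/50}\le d/18$. In both cases $((b-1)/256)^\ell\ge2^{-8}2^{m/512}$, which gives the displayed lower bound. All upper bounds follow from Theorem 4.2.

Now let $m=\omega(\log d)$. Fix a power of two $b\ge512$, and put $q=b-1$ and $\ell=\lfloor\log_q(d/6)\rfloor$. For large $d$, the hypotheses of Theorem 4.1 hold, and

$$(q/256)^\ell\ge\big(d/(6q)\big)^{1-8/\log_2q}.$$

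Thus $\liminf\log\mathsf{Mem}(d,m)/\log d\ge2-8/\log_2q$. Letting $b\to\infty$ completes the proof. □

### Recovery

*Proof of Proposition 4.4.* Let $e=v(S)$, and consider the vector polynomial of degree at most $L$

$$g(t)=\Big(\Sigma(S)-\sum_{i=1}^nt_ix_ix_i^\top\Big)^Le=\sum_{|\nu|\le L}g_\nu t^\nu .$$

When all $|t_i|=1$, the matrix in parentheses has norm at most $2$. Parseval's identity gives $\sum_\nu\|g_\nu\|^2\le4^L$.

Put $\sigma=4^{-L}/(3\sqrt d)$ and $s^2=\sigma^2/(m+1)^L$. Store every $g_\nu$ plus independent $\mathcal N(0,s^2I_d)$ noise. By (F4),

$$I(M;S)\le\frac{4^L}{2s^2}\le5d\,(64(m+1))^L .$$

On request $U$, sum the stored vectors with $\mathrm{supp}\,\nu\subseteq U$, and normalize. There are at most $\binom{m+L}L\le(m+1)^L$ of them. The sum is therefore $\Sigma(S\setminus U)^Le$ plus isotropic Gaussian noise of variance at most $\sigma^2$ per coordinate. By (F5), the noise has norm at most $4^{-L}$ with probability at least $1-e^{-2d}$.

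Let $v=v(S\setminus U)$. Stability gives

$$\tfrac12\le v^\top\Sigma(S)v\le\langle v,e\rangle^2+\tfrac14\big(1-\langle v,e\rangle^2\big),$$

so $\langle v,e\rangle^2\ge1/3$. The component of $\Sigma(S\setminus U)^Le$ along $v$ thus has length at least $2^{-L}/\sqrt3$. The orthogonal component has length at most $4^{-L}$. Including the noise, the sine of the angle to $v$ is at most $2\sqrt3\cdot2^{-L}\le\delta$.

For the lower bound, let $b\ge4$ be the largest power of two not exceeding $2m/\ell$. Then $b-1\ge m/(2\ell)$. Lemma C.1 with $K=1$ gives a probe example with $N\ge(m/(2\ell))^\ell$ and $w\ge2^{-4\ell-5}\ge4\delta$. The second part of Theorem 3.2 yields

$$I(M;S)\ge N\big(d/128-2\log2\big)\ge Nd/256,$$

where the last step uses $d\ge512$. □
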